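\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\de}{\mathrm{d}}
\newcommand{\hf}{\hat f}
\newcommand{\hg}{\hat g}
\newcommand{\hl}{\hat\lambda}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\PRED}{\texttt{PREDICT}}
\newcommand{\NORM}{\texttt{NORM}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{The cost of accuracy in minimum complexity interpolation}
\author{Claude}
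\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum $\cF_p$-norm interpolation is an infinite-dimensional convex problem that connects kernel methods ($p=2$) to convex neural networks ($p=1$). Let $Q=p/(p-1)$. Celentano, Misiakiewicz and Montanari showed that, under assumptions on the features, about $n^{O(Q)}\eps^{-2}$ random features solve it to accuracy $\eps$ on $n$ samples. We ask how far any algorithm can improve on this for ReLU features.

The answer depends on the arithmetic of $p$. For $p=2,\frac43,\frac65,\dots$, that is, when $Q$ is an even integer, the interpolator can be evaluated in time polynomial in $\log(1/\eps)$. For every other rational $p\in(1,2)$ this is $\mathsf{NP}$-hard under randomized reductions, and time $\eps^{-1+o(1)}$ is necessary under the Strong Exponential Time Hypothesis. The lower bound persists in a model that satisfies all the assumptions of the random features guarantee. Under the Gap Exponential Time Hypothesis, computing the minimum norm also takes time $n^{\Omega(Q)}$. In contrast, the assumptions can be dropped altogether: $(nd)^{O(Q)}\eps^{-2}$ features, sampled between pairs of data points, suffice for every data set in $\R^d$.
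\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background: $\cF_p$ norms and random features}

Let $\mu$ be the uniform probability measure on the unit sphere of $\R^d$, $d\ge2$, and let $\sigma(t)=\max(t,0)$. An infinitely wide two-layer ReLU network is a function
\[
f(x;a)=\int\sigma(\<w,x\>)\,a(w)\,\mu(\de w).
\]
Given data $(x_i,y_i)_{i\le n}$ and $p\in(1,2]$, minimum $\cF_p$-norm interpolation is the problem
\begin{equation}\label{eq:primal}
R_p(y)=\min\big\{\|a\|_{L^p(\mu)}:\ f(x_i;a)=y_i\ \text{ for all } i\le n\big\}.
\end{equation}
We write $\hf$ for the network that attains the minimum. For $p=2$, the kernel trick reduces \eqref{eq:primal} to a linear system. As $p\to1$, one approaches convex neural networks, which adapt to low-dimensional structure in the target function \cite{Bac17a}.

Celentano, Misiakiewicz and Montanari \cite{CMM21} asked whether the intermediate problems are tractable. They replace $\mu$ by the empirical measure of $N$ independent samples. Suppose that the whitened features satisfy sub-Gaussian, Lipschitz and small ball conditions (FEAT1--FEAT3 in that paper) with parameters polynomial in $n$. Their Corollary 1 then shows that, up to logarithmic factors,
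\begin{equation}\label{eq:cmm}
N=n^{O(Q)}\,\eps^{-2},\qquad Q=\frac{p}{p-1},
\end{equation}
features approximate $\hf$ to within $\eps R_2(y)$. For $p=1$ and a truncated ReLU, their Theorem 2 shows that computing the minimum norm to accuracy $n^{-C}$ is $\mathsf{NP}$-hard under randomized reductions.

Three aspects of \eqref{eq:cmm} could be artifacts of the method. The cost is polynomial in $1/\eps$, whereas for kernel methods it is polynomial in $\log(1/\eps)$. The exponent of $n$ is linear in $Q$, whereas hardness at $p=1$ indicates only that it diverges. Finally, the assumptions can fail. For the ReLU, \cite{CMM21} verifies them only after adding noise to the features.

\subsection{What can and cannot be improved}

We address the three questions for ReLU features. The lower bounds apply to arbitrary randomized algorithms, under standard hypotheses recalled in Section \ref{sec:setting}.

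\begin{description}
\item[Accuracy.] Let $\kappa(p)$ be the infimum of the $\kappa\ge0$ for which $\hf$ can be evaluated to accuracy $\eps$ in time $\eps^{-\kappa}$ times a polynomial in the input size. Under the Strong Exponential Time Hypothesis, for rational $p\in(1,2]$,
\begin{equation}\label{eq:dichotomy}
\kappa(p)=0\quad\text{if } p\in\Big\{2,\frac43,\frac65,\frac87,\dots\Big\},
\qquad\qquad 1\le\kappa(p)\le2\quad\text{otherwise}.
\end{equation}
In the first case the cost is polynomial in $\log(1/\eps)$. In the second, no algorithm gains more than a square root over random features.

\item[Sample size.] Computing $R_p(y)$ to accuracy $n^{-C}$ takes time $n^{\Omega(Q)}$, whether or not $Q$ is even.

\item[Assumptions.] If the features are sampled between pairs of data points and then reweighted, $(nd)^{O(Q)}\eps^{-2}$ of them suffice. This holds without noise and however ill-conditioned the data are.
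\end{description}

We do not determine where $\kappa(p)$ lies in $[1,2]$, nor the constant in the exponent $\Theta(Q)$.

\subsection{Zeros and peaks of the dual function}

The minimizer of \eqref{eq:primal} is $\hat a=|\hg|^{Q-1}\sign(\hg)$, where $\hg(w)=\sum_i\hl_i\sigma(\<w,x_i\>)$ is a finite network in the weight variable. Unless $Q$ is an even integer, $\hat a$ is singular where $\hg$ changes sign. Given a Boolean formula, we choose the data so that, in the relevant part of the weight space, $\hg$ changes sign only in the orthants of satisfying assignments. A finite difference of $\hf$ of very high order then cancels everything but the singular part, and so counts these assignments approximately. The construction tolerates inverse polynomial errors in $\hg$, which lets us generate the labels by Monte Carlo.

The other two results concern peaks of the dual function. On one hand, a network with $n$ neurons can concentrate its $L^Q$ norm on a set of measure $n^{-\Theta(Q)}$ that is hard to locate. On the other hand, we show that much narrower peaks cannot be hidden: they lie between the hyperplanes of two data points.

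Section \ref{sec:related} reviews earlier work. Sections \ref{sec:accuracy} and \ref{sec:size} state the results, and Section \ref{sec:examples} illustrates them. Section \ref{sec:proof} proves the lower bound in \eqref{eq:dichotomy}. The remaining proofs are in the appendices.

\section{Related work}\label{sec:related}

The closest work is \cite{CMM21}. Chen, Long and Wu \cite{CLW25} subsequently obtained sharp rates for approximating and learning $\cF_p$ functions with random features. Their lower bounds concern the approximation power of these models, while ours concern the time needed to compute the interpolator. Hardness results for training finite ReLU networks include \cite{GKMR21,FHN22}. We are not aware of an earlier computational lower bound for \eqref{eq:primal} at a fixed $p>1$.

Salzo, Suykens and Rosasco \cite{SSR18} observed that, for even $Q$, the dual of an $\ell_p$-regularized problem is a polynomial whose coefficients form a tensor kernel. Theorem \ref{thm:even} applies their idea. What we add there is the evaluation of the ReLU tensor kernel and the condition number bound needed for polynomial time. Theorem \ref{thm:accuracy} shows that nothing can play this role for other $Q$.

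Even exponents are known to be exceptional for the subspace sketch problem \cite{LWW21} and for the fine-grained hardness of the closest vector problem \cite{BGS17,ABGS21}. Non-vanishing alternating binomial sums of powers, as in our Lemma \ref{lem:diff}, are central to \cite{LWW21,ABGS21}. In our setting the weights are integrated against a fixed continuous measure, and the dual function is only determined implicitly by the labels.

Importance sampling from pointwise bounds on a subspace of $L^Q$ goes back to \cite{Sch87,BLM89}, and is known as sensitivity sampling \cite{LS10}. For random features and $Q=2$ it was developed in \cite{Bac17b}. These works show that a good sampling density exists. The difficulty is to draw from one, and Proposition \ref{prop:peak} shows that an explicit density works for all ReLU data sets. Its proof telescopes over a hierarchy of clusters, in the spirit of algorithms for Whitney extension \cite{FK09}. Building hidden weights from pairs of data points was proposed, in a different form, in \cite{BBD23}.

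\section{Dependence on the accuracy}\label{sec:accuracy}

\subsection{Setting and dual problem}\label{sec:setting}

Throughout, $p\in(1,2]$ is a fixed rational number, so that $Q\ge2$. Constants $C,c$ are absolute, and $C_Q,c_Q$ depend only on $Q$. They may change from line to line. We write $\|\cdot\|_q$ for the $L^q(\mu)$ norm of a function, and set
\[
\phi_n(w)=\big(\sigma(\<w,x_i\>)\big)_{i\le n},\qquad g_\lambda=\<\lambda,\phi_n\>,\qquad V=\{g_\lambda:\lambda\in\R^n\},\qquad s(t)=|t|^{Q-1}\sign(t).
\]
We assume that the $n$ features are linearly independent. This says only that \eqref{eq:primal} is feasible for every $y$.

The map $y\mapsto R_p(y)$ is a norm, and its dual norm is $\lambda\mapsto\|g_\lambda\|_Q$. As in \cite{CMM21},
\begin{equation}\label{eq:dual}
\frac1pR_p(y)^p=\max_{\lambda\in\R^n}F(\lambda),\qquad F(\lambda)=\<\lambda,y\>-\frac1Q\|g_\lambda\|_Q^Q .
\end{equation}
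The maximizer $\hl$ and the function $\hg=g_{\hl}$ satisfy
\begin{equation}\label{eq:kkt}
y=\int s(\hg)\,\phi_n\,\de\mu,\qquad \hf(x)=\int s(\hg(w))\,\sigma(\<w,x\>)\,\mu(\de w),\qquad R_p(y)^p=\|\hg\|_Q^Q .
\end{equation}
All these integrands are homogeneous of degree $Q$ in $w$. Replacing $\mu$ by the standard Gaussian measure $\gamma$ therefore rescales $\hl$ and leaves $\hf$ unchanged. Moreover $\|g\|_Q\le\|g\|_{L^Q(\gamma)}\le\sqrt{d+Q}\,\|g\|_Q$ for $g\in V$. We will also use the elementary bounds
\begin{equation}\label{eq:s}
c_Q(|t|+|t'|)^{Q-2}\le\frac{s(t)-s(t')}{t-t'}\le C_Q(|t|+|t'|)^{Q-2}.
\end{equation}

We consider two computational tasks. The inputs are rational, $L$ is their bit length excluding $\eps\in(0,1/2]$, and randomized algorithms must succeed with probability $2/3$.
\begin{description}
\item[$\boxed{\PRED(\eps)}$] Given the data and a test point $x$, compute $\hf(x)$ to within $\eps R_p(y)\|x\|_2$.
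\item[$\boxed{\NORM(\eps)}$] Given the data, compute $R_p(y)$ to within $\eps R_p(y)$.
\end{description}

Call a data set \emph{simple} if the $x_i$ are integer vectors with $\|x_i\|_\infty\le n$, they include $\pm e_1,\dots,\pm e_d$, and no two of them are parallel apart from these pairs. All our hard instances are simple. By the next lemma, proved in Appendix \ref{app:cond}, their kernel matrices have polynomial condition number.

\begin{lemma}\label{lem:cond}
For rational data, $\|\lambda\|_2\le2^{L^C}\|g_\lambda\|_1$ for all $\lambda$. For a simple data set,
\[
n^{-C}\|\lambda\|_2\le\|g_\lambda\|_1\le\|g_\lambda\|_\infty\le n^C\|\lambda\|_2,\qquad n^{-C}\|y\|_2\le R_p(y)\le n^C\|y\|_2 .
\]
\end{lemma}

We use the randomized forms of two hypotheses.
\begin{description}
\item[SETH] \emph{(Strong Exponential Time Hypothesis \cite{IP01})} For every $\kappa<1$ there is a $k$ such that $k$-SAT on $m$ variables cannot be solved in time $2^{\kappa m}\poly(m)$.
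\item[Gap-ETH] \emph{(Gap Exponential Time Hypothesis \cite{Din16,MR17})} There are $\alpha,\beta>0$ such that, for 3-CNF formulas with $m$ variables and $O(m)$ clauses, time $O(2^{\beta m})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates a fraction at least $\alpha$ of the clauses.
\end{description}

\subsection{Main theorem}

\begin{theorem}\label{thm:accuracy}
Assume that $Q$ is not an even integer, and that a randomized algorithm solves $\PRED(\eps)$ on all simple data sets.
\begin{itemize}
\item[(a)] If it runs in time $\poly(L,\log(1/\eps))$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.
\item[(b)] If it runs in time $\poly(L)\,\eps^{-\kappa}$ for some $\kappa<1$, then SETH is false.
\end{itemize}
\end{theorem}

\begin{remark}\label{rmk:noise}
The theorem applies within the framework of \cite{CMM21}. The reduction uses one training set and at most $n$ test points. With $\P$ uniform on these points, our error criterion agrees up to $\poly(n)$ factors with their criterion, which is the $L^2(\P)$ error relative to $R_2(y)$.

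Furthermore, the theorem remains true for the noisy features $\sigma(\<w,x_i\>)+\zeta_i/n$, where $w\sim\gamma$ and the $\zeta_i$ are independent standard Gaussians. This is Step 5 of the proof. After rescaling, that model satisfies FEAT1--FEAT3 with polynomial parameters, by \cite[Proposition 3]{CMM21}.
\end{remark}

The exponents excluded from Theorem \ref{thm:accuracy} are true exceptions.

\begin{theorem}\label{thm:even}
If $Q$ is an even integer, then $\PRED(\eps)$ and $\NORM(\eps)$ can be solved on every data set in deterministic time $C_Q(L+\log(1/\eps))^{CQ}$.
\end{theorem}

\section{Dependence on the sample size and on the data}\label{sec:size}

In both \eqref{eq:cmm} and Theorem \ref{thm:even}, the degree of the polynomial is proportional to $Q$. The next theorem shows that this order is needed. Like Theorem 2 of \cite{CMM21}, it concerns the optimal value at inverse polynomial accuracy. We do not prove its analogue for $\PRED$.

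\begin{theorem}\label{thm:size}
Assume Gap-ETH. There are constants $c_0,C_0,Q_0>0$ such that, for every $Q\ge Q_0$, no randomized algorithm solves $\NORM(n^{-C_0})$ on simple data sets in time $O(L^{c_0Q})$.
\end{theorem}

We now give an upper bound that holds for all $p$ and all data. The hyperplanes $x_i^\perp$ and $x_j^\perp$ cut the sphere into two or four regions, which we call the \emph{lunes} of $(i,j)$. Draw a weight as follows:
\begin{enumerate}
\item Choose $(i,j)$ uniformly in $[n]^2$.
\item Choose one of the lunes of $(i,j)$, each with the same probability.
\item Draw $w$ uniformly in that lune.
\end{enumerate}
Let $\varrho$ be the density of $w$ with respect to $\mu$. Given independent draws $w_1,\dots,w_N$, put
\[
\mu_N=\frac1N\sum_{j=1}^N\frac{\delta_{w_j}}{\varrho(w_j)} .
\]
Let $R_{p,N}$ and $\hf_N$ be the value and the predictor of \eqref{eq:primal} with $\mu_N$ in place of $\mu$.

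\begin{theorem}\label{thm:upper}
Fix any data set, any distribution $\P$ on the unit ball, and $\eps,\delta\in(0,1/2]$. If
\[
N\ge C_Q\,\frac{n^{13Q}d^{Q/2}}{\delta\,\eps^{2}},
\]
then with probability at least $1-\delta$ the finite problem is feasible and
\begin{equation}\label{eq:upper}
|R_{p,N}(y)-R_p(y)|\le\eps R_p(y),\qquad\|\hf_N-\hf\|_{L^2(\P)}\le\eps R_p(y).
\end{equation}
Consequently $\PRED(\eps)$ and $\NORM(\eps)$ can be solved in randomized time $C_QL^{CQ}\eps^{-2}\log^C(1/\eps)$.
\end{theorem}

Theorems \ref{thm:accuracy}, \ref{thm:even} and \ref{thm:upper} together give \eqref{eq:dichotomy}. The width in Theorem \ref{thm:upper} involves neither the kernel matrix nor the separation of the data. This comes from the following inequality. Let $\omega(w)$ be the smallest $\mu$-measure of a lune that contains $w$.

\begin{proposition}\label{prop:peak}
For every $g\in V$ and every unit vector $w$ outside the hyperplanes $x_i^\perp$,
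\[
|g(w)|\le Cn^{11}\sqrt{d+Q}\;\omega(w)^{-1/Q}\,\|g\|_Q .
\]
\end{proposition}

The cell of the full hyperplane arrangement that contains $w$ can be far smaller than any lune. The proposition says that, up to a polynomial factor, only two hyperplanes at a time matter.

\section{Examples}\label{sec:examples}

\subsection{Well-conditioned data}

On a simple data set, Lemma \ref{lem:cond} gives $\|g\|_\infty\le n^C\|g\|_Q$ for $g\in V$. Lemma \ref{lem:sampling} below, with $\varrho\equiv1$, then shows that $n^{O(Q)}\eps^{-2}$ ordinary random features suffice. Hence $O(\log n)$ digits of $\hf(x)$ can be computed in polynomial time for every fixed $p$.

At $p=4/3$, polynomially many digits can also be computed in polynomial time. At $p=3/2$ this is $\mathsf{NP}$-hard, although $3/2$ is closer to the kernel case. Thus the difficulty of \eqref{eq:primal} is not monotone in $p$.

\subsection{Three nearby points}

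Take $x_1=(1,-\theta)$, $x_2=(1,0)$, $x_3=(1,\theta)$ and $y=(1,0,1)$. A neuron whose hyperplane does not separate $x_1$ from $x_3$ satisfies $f(x_1)+f(x_3)=2f(x_2)$. A uniform weight separates them with probability at most $\theta$. With $N$ ordinary random features, the problem is therefore infeasible with probability at least $1-N\theta$. The required width is exponential in the bit length of $\theta$, while the width in Theorem \ref{thm:upper} does not depend on $\theta$.

\section{Proof of Theorem \ref{thm:accuracy}: Predictions count satisfying assignments}\label{sec:proof}

We first describe how functions are encoded as data sets, and which finite difference we apply. The reduction then proceeds in five steps.

\subsection{Ridge sums and finite differences}\label{sec:ridge}

A \emph{ridge sum} on $\R^m$ is a finite sum $G$ of terms $h(\<\xi,u\>)$. Here $\xi\in\Z^m$, and $h$ is continuous and piecewise linear, has finitely many rational knots, and has opposite slopes at $\pm\infty$. The last condition holds if $h$ is bounded or even. Such an $h$ has the form $c_0+\sum_\ell c_\ell|t-t_\ell|$. Therefore the homogeneous extension
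\[
\bar G(w_0,w')=|w_0|\,G(w'/w_0)
\]
is a linear combination of $|w_0|$ and of the functions $|\<\xi,w'\>-t_\ell w_0|$.

Form a data set from the vectors $\pm e_j$ and one integer vector on each remaining line $\R(-t_\ell,\xi)$. Then $V$ contains all linear functions. Since $|t|=2\sigma(t)-t$, it also contains $\bar G$. Now let $n$ be any bound on the number of points and on their entries. Adding points $(t,1,0,\dots,0)$ with integer $|t|\le n$, not parallel to the existing ones, yields a simple data set of size $n$. The added points have coefficient zero in $\bar G$.

For odd $r$, define
\[
\sD\Lambda=2^{-r}\sum_{j=0}^r(-1)^j\binom rj\Lambda\Big(\frac r2-j\Big).
\]
This functional annihilates polynomials of degree less than $r$, and its coefficients have absolute sum $1$. For $r\ge3$, Taylor's theorem and the mean value theorem for finite differences give
\begin{equation}\label{eq:Dbounds}
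|\sD\Lambda|\le r^2\sup_{|\tau|\le r/2}|\Lambda''(\tau)|,\qquad|\sD\Lambda|\le2^{-r}\sup_{|\tau|\le r/2}|\Lambda^{(r)}(\tau)|,
\end{equation}
whenever these derivatives are continuous. The assumption on $Q$ enters only through the next lemma.

\begin{lemma}\label{lem:diff}
Let $U(t)=|t|^{Q+1}\sign(t)/(Q(Q+1))$, so that $U''=s$. If $Q$ is not an even integer and $r>Q+1$ is odd, then $|\sD U|\ge c_Q/\sqrt r$.
\end{lemma}

\begin{proof}
There is an integer $\ell$ with $2\ell-1<Q+1<2\ell+1$. Let $P$ be the Taylor polynomial of $\sin$ of degree $2\ell-1$. The integral $\int_0^\infty(\sin v-P(v))v^{-Q-2}\de v$ converges at both ends. It is nonzero, because the Taylor remainder of $\sin$ has constant sign on $(0,\infty)$. By scaling, there is a constant $A_Q\ne0$ such that
\[
U(t)=A_Q\int_0^\infty\big(\sin(tv)-P(tv)\big)v^{-Q-2}\,\de v\qquad\text{for all } t\in\R.
\]
The functional $\sD$ annihilates $t\mapsto P(tv)$ and maps $t\mapsto e^{itv}$ to $(i\sin(v/2))^r$. Hence
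\[
|\sD U|=|A_Q|\,\Big|\int_0^\infty\sin^r(v/2)\,v^{-Q-2}\,\de v\Big|.
\]
Pairing each positive hump of the integrand with the next negative one, the integral equals
\[
\sum_{j\ge0}\int_0^{2\pi}\sin^r(v/2)\big[(v+4\pi j)^{-Q-2}-(v+4\pi j+2\pi)^{-Q-2}\big]\de v .
\]
Every term is positive, and the first is at least $c_Q\int_0^{2\pi}\sin^r(v/2)\,\de v\ge c_Q/\sqrt r$.
\end{proof}

\subsection{The reduction}

Fix $k$ and a $k$-CNF formula with $m$ variables and $\poly(m)$ clauses. We may assume that the variables within each clause are distinct, and that $m$ is large in terms of $k$ and $Q$. Polynomials in $m$ may depend on $k$ and $Q$. Let $\epsilon_{Kj}\in\{\pm1\}$ be the sign of variable $j$ in clause $K$, and put
\begin{equation}\label{eq:viol}
\mathsf v(t)=\sum_{K}\prod_{j\in K}\frac{1-\epsilon_{Kj}t_j}{2}.
\end{equation}
On $\{\pm1\}^m$, this multilinear polynomial counts the violated clauses. Let $\mathsf S$ be the number of satisfying assignments. We call $u\in\R^m$ \emph{satisfying} if $\mathsf v(\sign u)=0$. Set
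\[
r=2m+1,\qquad T=\lceil m^{Q+3}\rceil,\qquad I=\Big\{\frac1T\le|t|\le T\Big\},\qquad I'=\Big\{\frac1{2T}\le|t|\le2T\Big\}.
\]

\medskip\noindent{\bf Step 1. Encoding the formula.}

Consider the $8T$-periodic square wave that equals $\sign(t)$ on $(-4T,4T)$. Its Fej\'er mean $P_D$ of degree $D$ has bounded coefficients, satisfies $|P_D|\le1$, and is within $CT^2/D$ of $\sign$ on $I'$. For a suitable $D=\poly(m)$, the function $8r\,\mathsf v(P_D(u_1),\dots,P_D(u_m))$ is therefore within $1/(2T)$ of $8r\,\mathsf v(\sign u)$ on $(I')^m$.

Each clause has at most $k$ variables. So this function expands into $\poly(m)$ sinusoids in linear forms $\<\xi,u\>$, with $\xi\in\Z^m$, $\|\xi\|_1\le kD$, and polynomially bounded amplitudes. On $[-2kDT,2kDT]$, replace each sinusoid by a rational piecewise linear approximation on a grid of inverse polynomial spacing. Extend it by constants outside that interval. We obtain, in polynomial time, a ridge sum $G_0$ and an integer $W=\poly(m)$ with
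\[
|G_0|\le W\ \text{ on }\R^m,\qquad|G_0(u)-8r\,\mathsf v(\sign u)|\le1/T\ \text{ on }(I')^m .
\]

The even function $\chi(t)=2(1-T|t|)_++(|t|/T-1)_+$ vanishes on $I$ and is at least $1$ outside $I'$. Define the ridge sum
\[
G(u)=G_0(u)+(W+8r+1)\sum_{j=1}^m\chi(u_j).
\]
If $u$ is not satisfying, then $G(u)\ge7r+\sum_j\chi(u_j)$. Indeed, $G_0(u)\ge7r$ if $u\in(I')^m$, and $\sum_j\chi(u_j)\ge1$ otherwise. Consequently
\begin{equation}\label{eq:G}
\begin{aligned}
G(u)&\ge7r-1+\|u\|_\infty/T&&\text{if $u$ is not satisfying},\\
|G(u)|&\le1/T&&\text{if $u\in I^m$ is satisfying}.
\end{aligned}
\end{equation}

\medskip\noindent{\bf Step 2. The training data.}

We work with Gaussian weights $w=(w_0,w',z)\in\R^{m+2}$, which give the same predictor, and write $u=w'/w_0$. Let
\[
g^0(w)=\bar G(w_0,w')+T(|z|-|w_0|).
\]
By Section \ref{sec:ridge}, $g^0=g_{\lambda^0}$ for a simple data set with $n$ and $\|\lambda^0\|_2$ polynomial in $m$. The only data points with a nonzero last coordinate are $\pm e_{m+2}$.

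The function $g^0$ is the dual solution for the labels $y^0=\E[s(g^0(w))\phi_n(w)]$. Let $\hl$ be the dual solution for other labels $y$. By Lemma \ref{lem:cond}, \eqref{eq:s} and \eqref{eq:kkt},
\[
c_Qn^{-CQ}\|\hl-\lambda^0\|_2^Q\le\E\big[(s(\hg)-s(g^0))(\hg-g^0)\big]=\<\hl-\lambda^0,y-y^0\>.
\]
Thus $\|\hl-\lambda^0\|_2^{Q-1}\le C_Qn^{CQ}\|y-y^0\|_2$. The vector $s(g^0)\phi_n$ has polynomially bounded second moment. By Chebyshev's inequality, a Monte Carlo average of $\poly(m)$ terms gives rational labels $y$ for which, with probability at least $0.99$,
\begin{equation}\label{eq:close}
\|\hl-\lambda^0\|_2\le\frac1{2n^3T^2}.
\end{equation}
We use these labels and assume \eqref{eq:close} from now on.

\medskip\noindent{\bf Step 3. The test points.}

For $|\tau|\le r/2$, let $x_\tau=(-1-\tau/T,0,\dots,0,1)$. Let $\varphi$ be the standard Gaussian density. Then $\hf(x_\tau)=\E\,\Lambda(\tau)$, where the expectation is over $(w_0,w')$ and
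\[
\Lambda(\tau)=\int s\big(\hg(w_0,w',z)\big)\,\sigma\big(z-(1+\tau/T)w_0\big)\,\varphi(z)\,\de z .
\]
The function $\hg$ depends on $z$ only through a linear combination of $\sigma(z)$ and $\sigma(-z)$. Hence
\[
\hg\big(w_0,w',(1+\tau/T)w_0\big)=|w_0|\,(a+b\tau),
\]
where $a$ and $b$ depend on $(w_0,w')$ but not on $\tau$. For $g^0$ the corresponding coefficients are $G(u)$ and $1$. Since $\|x_i\|_1\le n^2$, the bound \eqref{eq:close} implies, with a factor $2$ to spare,
\begin{equation}\label{eq:ab}
|b-1|\le T^{-2},\qquad|a-G(u)|\le T^{-2}(1+\|u\|_\infty).
\end{equation}
Combining this with \eqref{eq:G}, we get
\begin{equation}\label{eq:a}
a\ge6r\ \text{ if $u$ is not satisfying},\qquad|a|\le3/T\ \text{ if $u\in I^m$ is satisfying}.
\end{equation}
Differentiating the integral twice gives
\begin{equation}\label{eq:Lambda}
T^2\Lambda''(\tau)=|w_0|^{Q+1}\,s(a+b\tau)\,\varphi\big((1+\tau/T)w_0\big).
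\end{equation}
Note that $|\varphi((1+\tau/T)w_0)|\le e^{-w_0^2/4}$ for all complex $\tau$ with $|\tau|\le2r$, because $T\ge10r$.

\medskip\noindent{\bf Step 4. The finite difference.}

Let $\Theta=\sD[\tau\mapsto\hf(x_\tau)]=\E\,\sD\Lambda$. By \eqref{eq:a}, the following three cases partition the probability space.

\emph{Case 1: $|a|\ge6r$.} The right side of \eqref{eq:Lambda} extends holomorphically to the disc $|\tau|\le2r$. There its modulus is at most $|w_0|^{Q+1}(2|a|)^{Q-1}$. Apply Cauchy's estimate on discs of radius $r$, and use $(r-2)!\le r^{r-2}$. The second bound in \eqref{eq:Dbounds} gives
\[
T^2|\sD\Lambda|\le2^{-r}|w_0|^{Q+1}(2|a|)^{Q-1}.
\]
Since $|w_0a|\le\poly(m)\|(w_0,w')\|_2$, this case contributes at most $4^{-m}\poly(m)$ to $T^2|\Theta|$. It includes every $u$ that is not satisfying.

\emph{Case 2: $|a|<6r$ and $u\notin I^m$.} The first bound in \eqref{eq:Dbounds} gives $T^2|\sD\Lambda|\le C_Qr^{Q+1}$. The vector $\sign u$ is uniform and independent of $(w_0,|u_1|,\dots,|u_m|)$. Each $u_j$ is a Cauchy variable, so $\P(u\notin I^m)\le Cm/T$. As $u$ is satisfying, this case contributes at most $\mathsf S\,2^{-m}C_Qm^{Q+2}/T$.

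\emph{Case 3: $u\in I^m$ is satisfying.} Now $|a|\le3/T$ and $|b-1|\le T^{-2}$. For $|\tau|\le r/2$ we have
\[
|s(a+b\tau)-s(\tau)|\le C_Qr^{Q-1}/T,\qquad\big|\varphi((1+\tau/T)w_0)-\varphi(w_0)\big|\le C(r/T)\,w_0^2e^{-w_0^2/4}.
\]
So \eqref{eq:Lambda} differs from $|w_0|^{Q+1}\varphi(w_0)U''(\tau)$ by at most $C_Qr^Q/T$. By \eqref{eq:Dbounds},
\[
\big|T^2\sD\Lambda-|w_0|^{Q+1}\varphi(w_0)\,\sD U\big|\le C_Qr^{Q+2}/T .
\]

Let $B_Q=\E[|w_0|^{Q+1}\varphi(w_0)]>0$. We add the three cases, using $|\sD U|\le r^{Q+1}$ and $T\ge m^{Q+3}$:
\begin{equation}\label{eq:count}
\big|T^2\Theta-\mathsf S\,2^{-m}B_Q\,\sD U\big|\le\frac{C_Q}{m}\,\mathsf S\,2^{-m}+4^{-m}\poly(m).
\end{equation}
Lemma \ref{lem:diff} gives $|\sD U|\ge c_Q/\sqrt m$. For large $m$, therefore,
\[
|\Theta|\ge2^{-m}T^{-3}\ \text{ if }\mathsf S\ge1,\qquad|\Theta|\le3^{-m}\ \text{ if }\mathsf S=0 .
\]

The number $\Theta$ is a combination of $2m+2$ predictions, with coefficients of absolute sum $1$. Also $\|x_\tau\|_2\le2$, and $R_p(y)\le\poly(m)$ by Lemma \ref{lem:cond}. Satisfiability is thus decided by $2m+2$ calls to $\PRED(\eps)$ with $L=\poly(m)$ and $\eps=2^{-m}/\poly(m)$. Taking medians of repeated runs makes all calls correct with high probability.

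Under the assumption of (a), this puts 3-SAT in $\mathsf{BPP}$. Under the assumption of (b), it solves $k$-SAT in time $2^{\kappa m}\poly(m)$ for every $k$. This proves the theorem.

\medskip\noindent{\bf Step 5. Noisy features.}

It remains to justify the last claim of Remark \ref{rmk:noise}. In the noisy model, $\phi_n$ is replaced by $\phi_n+\zeta/n$ in the dual problem, and
\[
\hf(x)=\E\big[s\big(\hg(w)+\<\hl,\zeta\>/n\big)\,\sigma(\<w,x\>)\big].
\]
Pad the data set so that $n\ge20mT^2(\|\lambda^0\|_2+1)$, and define $y^0$ with the noisy features. Step 2 still applies, since independent centered noise can only increase $L^Q$ norms.

In Steps 3 and 4, condition also on $\zeta$. This adds $\<\hl,\zeta\>/(n|w_0|)$ to $a$. The bounds \eqref{eq:ab} continue to hold unless $|\<\hl,\zeta\>|>m\|\hl\|_2$ or $\|(w_0,w')\|_\infty<1/10$. That event has probability at most $10^{-m}$. On it we use the bound of Case 1 if $|a|\ge6r$, and the bound $C_Qr^{Q+1}$ of Case 2 otherwise. Its contribution is absorbed in the last term of \eqref{eq:count}. \qed

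\appendix

\section{Pointwise bounds on the dual function}

Every $g\in V$ can be written as
\begin{equation}\label{eq:form}
g(w)=\<b,w\>+\sum_{i=1}^{k}c_i|\<w,u_i\>|,\qquad k\le n,
\end{equation}
where the unit vectors $u_i$ span the distinct lines through the data points. Let $\theta_{ij}\in[0,\pi/2]$ be the angle between lines $i$ and $j$. This is a metric. For $S\subseteq[k]$, put $g_S=\sum_{i\in S}c_i|\<\cdot,u_i\>|$. In this appendix, $Z$ and $Z'$ are independent standard Gaussian vectors and $Z_t=Z\cos t+Z'\sin t$.

\subsection{A single scale}

\begin{lemma}\label{lem:scale}
Let $g$ be any function of the form \eqref{eq:form}, and let $E=\E|g(Z)|$.
\begin{itemize}
\item[(a)] For $\eta\in(0,1)$, $\ \P\big(\|\nabla g(Z)\|_2>64n\eta^{-2}E\big)\le\eta$.
\item[(b)] $\|b\|_2\le CnE$.
\item[(c)] Let $\theta\in(0,1]$, and suppose $\theta_{ij}\ge\theta$ for all $i\in S$, $j\notin S$. Then $\|\nabla g_S(Z)\|_2\le Cn^6\theta^{-2}E$ with probability at least $3/4$.
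\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume $E>0$. Each hyperplane $u_i^\perp$ separates $Z$ from $Z_t$ with probability $t/\pi$. If none does, then
\[
g(Z_t)=g(Z)\cos t+\<\nabla g(Z),Z'\>\sin t .
\]
Conditionally on $Z$, we have $|\<\nabla g(Z),Z'\>|\ge\|\nabla g(Z)\|_2/2$ with probability at least $1/2$. Markov's inequality for $|g(Z)|+|g(Z_t)|$ then gives, for any $A>0$,
\[
\tfrac12\,\P(\|\nabla g(Z)\|_2>A)\le\frac{nt}{\pi}+\frac{4E}{A\sin t}.
\]
For $t=\eta/(2n)$ and $A=64n\eta^{-2}E$, each term on the right is at most $\eta/4$.

(b)] Use $2b=\nabla g(Z)+\nabla g(-Z)$ and (a) with $\eta=1/3$.

(c) Divide the path $(Z_t)_{0\le t\le\pi}$ from $Z$ to $-Z$ into $M=\lceil8n^2/\theta\rceil$ equal arcs. At the midpoint of an arc, the position $Y$ and the velocity $Y'$ are independent standard Gaussians. The arc meets $u_i^\perp$ only if
\[
|\<Y,u_i\>|\le\tan\Big(\frac\pi{2M}\Big)|\<Y',u_i\>|\le\frac2M|\<Y',u_i\>| .
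\]
For $i\in S$ and $j\notin S$, the density of $(\<Y,u_i\>,\<Y,u_j\>)$ is at most $1/(2\pi\sin\theta_{ij})\le1/(4\theta)$. So a given arc meets both hyperplanes with probability at most $4/(M^2\theta)$. There are $M$ arcs and at most $n^2/4$ such pairs. With probability at least $7/8$, no arc meets both a hyperplane of $S$ and one of $S^c$.

By (a), also with probability at least $7/8$, we have $\|\nabla g\|_2\le CnM^2E$ at all $M+1$ endpoints. Assume both events. Write $2\nabla g_S(Z)=\nabla g_S(Z)-\nabla g_S(-Z)$ as a sum of increments over the arcs. The path crosses each hyperplane once, so at most $n$ increments are nonzero. Each of these equals the increment of $\nabla g$ on the same arc. Hence $\|\nabla g_S(Z)\|_2\le Cn^2M^2E$.
\end{proof}

\subsection{Condition numbers: Proof of Lemma \ref{lem:cond}}\label{app:cond}

For $g=g_\lambda$, the coefficients in \eqref{eq:form} are
\[
b=\frac12\sum_j\lambda_jx_j,\qquad c_i=\frac12\sum_{j:\ x_j\in\R u_i}\lambda_j\|x_j\|_2 .
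\]
Let $\theta\le1$ be a lower bound on the angles between distinct lines. Apply Lemma \ref{lem:scale} to singletons $S$, and use $E\le\sqrt d\,\|g\|_1$. This bounds $\|b\|_2$ and every $|c_i|$ by $Cn^6\theta^{-2}\sqrt d\,\|g\|_1$.

For rational data we can take $\theta\ge2^{-L^C}$. After dividing each $c_i$ by the norm of a data point on its line, $\lambda\mapsto(b,c)$ is a rational linear map of bit size $L^C$. It is injective, since the features are independent. Cramer's rule gives the first claim.

For simple data, $d\le n$ and $\sin\theta_{ij}\ge1/(dn^2)$ when $i\ne j$. Each $\lambda_j$ that belongs to a non-coordinate point is read off from a single $c_i$. The sum of the two coefficients of $\pm e_\ell$ is also read off from a $c_i$, and their difference is then obtained from $b$. Thus $\|\lambda\|_2\le n^C\|g_\lambda\|_1$. In particular, the features of a simple data set are independent. The bound on $\|g_\lambda\|_\infty$ is immediate, and the bounds on $R_p$ follow by duality. \qed

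\subsection{All scales: Proof of Proposition \ref{prop:peak}}

Put $\Delta_0=1/(2n^2)$ and $\Gamma=n^{10}\sqrt{d+Q}\,\|g\|_Q$.

\medskip\noindent{\bf Step 1. Clustering the lines.}

Start from the partition of $[k]$ into singletons, each being its own representative. The distance between two clusters is the smallest angle between their members. As long as the two closest clusters $S,S'$ are at distance $\Delta\le\Delta_0$, merge them and keep the representative of $S'$. We assign the scale $\Delta$ to $S$. The clusters that remain at the end are assigned the scale $\Delta_0$.

The merging distances are nondecreasing. So the union $S\cup S'$ is connected by steps of length at most $\Delta$, and has diameter at most $n\Delta$. Every cluster with scale $\Delta$ therefore has diameter at most $n\Delta$ and is at distance at least $\Delta$ from its complement.

The final clusters have diameter at most $1/2$. We can thus choose the signs of the $u_i$ so that, within each final cluster, $\theta_{ij}$ is the angle between the vectors $u_i$ and $u_j$. Write $u_S$ for the representative vector of $S$, and put $v_S=\sum_{i\in S}c_iu_i$.

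\medskip\noindent{\bf Step 2. Magnifying one cluster.}

Let $S$ have scale $\Delta$, and set $\rho=2n^2\Delta\le1$. Let $A$ be the linear map that multiplies $u_S$ by $\rho$ and fixes $u_S^\perp$. We claim that
\begin{equation}\label{eq:vS}
\|Av_S\|_2\le C\rho^{-1/Q}\,\Gamma .
\end{equation}

The function $\tilde g=g\circ A$ has the form \eqref{eq:form}, with lines spanned by the $Au_i$. The law of $AZ$ has density at most $1/\rho$ with respect to $\gamma$. Therefore
\[
\E|\tilde g(Z)|\le\big(\E|g(AZ)|^Q\big)^{1/Q}\le\rho^{-1/Q}\sqrt{d+Q}\,\|g\|_Q .
\]
For $i\in S$ and $j\notin S$, we have
\[
\|Au_i\|_2\le\rho+n\Delta\le2\rho,\qquad\|Au_j\|_2\le\rho+n\Delta+\theta_{ij}\le5n^2\theta_{ij}.
\]
The map $A$ multiplies two-dimensional areas by at least $\rho$. So the angle between the new lines satisfies
\[
\sin\tilde\theta_{ij}\ge\frac{\rho\sin\theta_{ij}}{\|Au_i\|_2\|Au_j\|_2}\ge\frac1{5\pi n^2}.
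\]
By Lemma \ref{lem:scale}(c), $\|\nabla\tilde g_S(Z)\|_2\le C\rho^{-1/Q}\Gamma$ with probability at least $3/4$.

For $i\in S$, the angle between $Au_i$ and $u_S$ is at most $\tan(n\Delta)/\rho\le1/n$. With probability at least $1-1/\pi$, all the $\<Z,Au_i\>$ with $i\in S$ thus have the same sign, and then $\nabla\tilde g_S(Z)=\pm Av_S$. The two events intersect, which proves \eqref{eq:vS}.

\medskip\noindent{\bf Step 3. Telescoping.}

For each partition $\mathcal P$ produced in Step 1, define
\[
g_{\mathcal P}(w)=\<b,w\>+\sum_{S\in\mathcal P}\sign(\<w,u_S\>)\,\<w,v_S\>.
\]
For the initial partition this equals $g(w)$. For the final partition, Lemma \ref{lem:scale}(b) and \eqref{eq:vS} with $\rho=1$ give $|g_{\mathcal P}(w)|\le Cn\Gamma$.

Merging $S$ into $S'$ changes $g_{\mathcal P}(w)$ only if $\<w,u_S\>$ and $\<w,u_{S'}\>$ have opposite signs. The angle between these two representatives is at most $n\Delta\le\rho$. In that case, therefore, $\omega(w)\le\rho$ and $|\<w,u_S\>|\le\rho$. The latter gives $\|A^{-1}w\|_2\le2$. By \eqref{eq:vS}, the size of the change is
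\[
2|\<w,v_S\>|\le2\|A^{-1}w\|_2\|Av_S\|_2\le C\,\omega(w)^{-1/Q}\,\Gamma .
\]
There are fewer than $n$ merges and $\omega(w)\le1$. Summing the changes proves the proposition. \qed

\section{Proof of Theorem \ref{thm:upper}: Sampling between pairs of data points}\label{app:upper}

The next lemma compares the finite and infinite dual solutions, as in \cite{CMM21}. It measures curvature in a norm adapted to $\hg$, and so needs no small ball condition.

\begin{lemma}\label{lem:sampling}
Let $\varrho\ge1/2$ be a probability density with respect to $\mu$. Suppose that, for almost every $w$,
\[
|g(w)|^Q\le B\varrho(w)\|g\|_Q^Q\qquad\text{for all } g\in V.
\]
If $N\ge C_QBn^2/(\delta\eps^2)$, then with probability at least $1-\delta$ the finite problem is feasible and \eqref{eq:upper} holds.
\end{lemma}

\begin{proof}
By scaling we may assume $R_p(y)=1$, so that $\|\hg\|_Q=1$. It suffices to prove \eqref{eq:upper} with $C_Q\eps$ in place of $\eps$. Write $\|\cdot\|_{Q,N}$ for the $L^Q(\mu_N)$ norm. By John's theorem, $V$ has a Euclidean norm with $\|g\|_J\le\|g\|_Q\le\sqrt n\|g\|_J$. Define the quadratic form
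\[
H(g)=\int g^2|\hg|^{Q-2}\,\de\mu+\eps^2\|g\|_J^2,
\]
and define $H_N$ in the same way with $\mu_N$.

\medskip\noindent{\bf Step 1. Concentration.}

We show that the following events hold together with probability at least $1-\delta$.
\begin{itemize}
\item[$\cE_1$:] $\|g\|_{Q,N}\ge\|g\|_Q/3$ for all $g\in V$.
\item[$\cE_2$:] $H_N(g)\ge H(g)/2$ for all $g\in V$.
\item[$\cE_3$:] $|\int g\,s(\hg)\,\de(\mu_N-\mu)|\le\eps H(g)^{1/2}$ for all $g\in V$.
\item[$\cE_4$:] $|\,\|\hg\|_{Q,N}^Q-1|\le\eps$ and $\|\int s(\hg)\,\sigma(\<w,\cdot\,\>)\,\de(\mu_N-\mu)\|_{L^2(\P)}\le\eps$.
\end{itemize}

If $\|g\|_Q=1$, the variables $|g(w_j)|^Q/\varrho(w_j)$ lie in $[0,B]$ and have mean $1$. By Chernoff's bound, $\|g\|_{Q,N}\in[1/2,3/2]$ except with probability $2e^{-N/(12B)}$. Suppose this holds on a $1/10$-net of the unit sphere of $V$, which can be chosen with at most $21^n$ points. Then on the whole sphere $\|g\|_{Q,N}\le5/3$, and hence $\|g\|_{Q,N}\ge1/2-1/6$. So $\P(\cE_1^c)\le2\cdot21^ne^{-N/(12B)}$.

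Let $\psi(w)\in\R^n$ list the values at $w$ of an $H$-orthonormal basis of $V$. Then
\[
\|\psi\|_2^2\le\frac{n(B\varrho)^{2/Q}}{\eps^2},\qquad|\hg|^{Q}\le B\varrho,\qquad\int\|\psi\|_2^2\,|\hg|^{Q-2}\,\de\mu\le n .
\]
In this basis,
\[
\E\|H_N-H\|_F^2\le\frac1N\int\frac{\|\psi\|_2^4|\hg|^{2Q-4}}{\varrho}\,\de\mu\le\frac{Bn^2}{N\eps^2},
\qquad
\E\Big\|\int\psi\,s(\hg)\,\de(\mu_N-\mu)\Big\|_2^2\le\frac{Bn}N .
\]
Likewise, both deviations in $\cE_4$ have second moment at most $B/N$. Markov's inequality now handles $\cE_2$, $\cE_3$ and $\cE_4$.

\medskip\noindent{\bf Step 2. Comparing the solutions.}

On $\cE_1$ the sampled feature matrix has rank $n$, so the finite problem is feasible. Let $F_N$, $\hl_N$ and $\hg_N$ be the corresponding dual objects. We have
\[
\|\hg_N\|_{Q,N}^Q=\<\hl_N,y\>\le\|\hg_N\|_Q\le3\|\hg_N\|_{Q,N}.
\]
Hence $\|\hg_N\|_{Q,N}\le3$, and $h=\hg_N-\hg$ satisfies $\|h\|_J\le10$. Both solutions interpolate $y$, so $\cE_2$ and $\cE_3$ give
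\[
D:=\int h\,\big(s(\hg_N)-s(\hg)\big)\,\de\mu_N=\int h\,s(\hg)\,\de(\mu-\mu_N)\le\eps\sqrt{2H_N(h)} .
\]
By \eqref{eq:s}, $H_N(h)\le C_QD+100\eps^2$. It follows that $D\le C_Q\eps^2$.

The measure $\mu_N$ has mass at most $2$. By \eqref{eq:s} and the Cauchy--Schwarz inequality,
\[
\Big(\int|s(\hg_N)-s(\hg)|\,\de\mu_N\Big)^2\le C_QD\int(|\hg_N|+|\hg|)^{Q-2}\,\de\mu_N\le C_Q\eps^2 .
\]
Together with $\cE_4$, this bounds $\|\hf_N-\hf\|_{L^2(\P)}$ by $C_Q\eps$. Finally, concavity gives $F_N(\hl)\le F_N(\hl_N)\le F_N(\hl)+D$, and $\cE_4$ gives $|F_N(\hl)-F(\hl)|\le\eps$. By \eqref{eq:dual}, $|R_{p,N}(y)-1|\le C_Q\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Each pair has at most four lunes, and each lune has measure at most $1/2$. Therefore $\varrho\ge1/2$ and $\varrho(w)\ge1/(4n^2\omega(w))$. By Proposition \ref{prop:peak}, Lemma \ref{lem:sampling} applies with $B=C_Qn^{11Q+2}d^{Q/2}$. Since $11Q+4\le13Q$, this proves \eqref{eq:upper}.

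For the running time, take $\delta=1/10$ and let $\P$ be the point mass at $x/\|x\|_2$. To sample a lune, draw a Gaussian vector, redraw its polar angle in the plane of $x_i,x_j$ uniformly in the appropriate interval, and normalize. The density $\varrho(w)$ is an explicit sum of $n^2$ terms.

By $\cE_1$ and Lemma \ref{lem:cond}, $\|\hl_N\|_2\le2^{L^C}$. By \eqref{eq:s},
\begin{equation}\label{eq:convex}
F_N(\hl_N)-F_N(\lambda)\ge c_Q\|g_\lambda-\hg_N\|_{Q,N}^Q .
\end{equation}
It is therefore enough to generate the weights, and to maximize $F_N$, with $\ell=C_Q(L+\log N)^C$ bits of precision. A convex function on a ball can be minimized by the ellipsoid method with a number of approximate evaluations that is polynomial in the dimension, the logarithm of the radius and the number of bits required \cite[Theorem 4.3.13]{GLS88}. Each evaluation of $F_N$ costs $N\poly(\ell)$, which gives the stated time.
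\end{proof}

\section{Proof of Theorem \ref{thm:size}: Hiding a peak}

Let $\alpha,\beta$ be the constants in Gap-ETH. We may assume $\alpha\le1/2$. Consider a 3-CNF formula with $m$ variables and $J$ clauses, with $m$ large in terms of $Q$. With $\mathsf v$ as in \eqref{eq:viol}, define
\[
H(u)=1-\frac1J\,\mathsf v(\sin u_1,\dots,\sin u_m)\in[0,1].
\]
We use Gaussian weights $(w_0,w')\in\R^{m+1}$ and write $u=w'/w_0$. Set
\[
C_1=9+\tfrac12\log(1/\alpha),\qquad k=\Big\lceil\frac{4C_1m}{\alpha Q}\Big\rceil,\qquad\eta=(1-\alpha)^k\ge2^{-k},\qquad\Psi(w)=|w_0|H(u)^k .
\]

\medskip\noindent{\bf Step 1. A gap in the $L^Q$ norm.}

If every assignment violates a fraction at least $\alpha$ of the clauses, then $H\le1-\alpha$ everywhere, by multilinearity. Hence $\|\Psi\|_{L^Q(\gamma)}\le C_Q\eta$.

Suppose instead that $t^*\in\{\pm1\}^m$ is satisfying. On the box $\|u-\pi t^*/2\|_\infty\le\sqrt\alpha/2$, every product in \eqref{eq:viol} has a factor at most $\alpha/16$. So $H\ge1-\alpha/2$ there. Given $w_0\in[1,2]$, the box constrains each coordinate of $w'$ to a subinterval of $[-4,4]$ of length at least $\sqrt\alpha$. The event that $w_0\in[1,2]$ and $u$ lies in the box thus has probability at least $e^{-C_1m}/10$. Since $1-\alpha/2\ge(1-\alpha)e^{\alpha/2}$,
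\[
\|\Psi\|_{L^Q(\gamma)}\ge\tfrac1{10}\,e^{-C_1m/Q}e^{\alpha k/2}\,\eta\ge\tfrac1{10}\,e^{C_1m/Q}\,\eta .
\]

\medskip\noindent{\bf Step 2. Approximation by a small network.}

We sample the Fourier expansion of $H^k$, following \cite{Bar93}. The Fourier coefficients of $(1\pm\sin u_j)/2$ have absolute sum $1$. If we expand $H$ without collecting terms, its coefficients thus have absolute sum $2$. Draw $k$ of these terms independently, with probabilities proportional to their moduli, and multiply them. Taking real parts gives
\[
H(u)^k=2^k\,\E\cos(\<\xi,u\>+\vartheta),\qquad\xi\in\Z^m,\quad\|\xi\|_1\le3k,\quad\vartheta\in\tfrac\pi2\Z,
\]
where $(\xi,\vartheta)$ can be sampled in polynomial time.

Replace the expectation by an average over $M=32^k$ samples. By Hoeffding's inequality, Fubini's theorem and Markov's inequality, this changes $\Psi$ by at most $C_Q2^k/\sqrt M$ in $L^Q(\gamma)$, with probability at least $0.99$.

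Next replace each $\cos(t+\vartheta)$ by a rational piecewise linear function $h$ with knots in $M^{-1}\Z$. We take $|h|\le1$, with $h$ constant on each side of $[-M,M]$ and within $C/M$ of the cosine on that interval. Then
\[
|w_0|\,\big|h(\<\xi,u\>)-\cos(\<\xi,u\>+\vartheta)\big|\le\frac{C|w_0|+2|\<\xi,w'\>|}{M}.
\]
We obtain a ridge sum $G$ with
\[
\|\bar G-\Psi\|_{L^Q(\gamma)}\le C_Q\big(2^{-3k/2}+k2^{-4k}\big)\le\eta .
\]
By Section \ref{sec:ridge}, $\bar G=g_\lambda$ on a simple data set of size $n=M^4$. The two cases of Step 1 differ by a factor exponential in $m$, while the Gaussian and spherical norms differ by a factor at most $\sqrt{m+1+Q}$. It therefore suffices to compute $\|g_\lambda\|_Q$ within a factor $2$.

\medskip\noindent{\bf Step 3. From the norm to its dual.}

As in \cite{CMM21}, we use convex optimization with an inexact oracle. A convex $K$-Lipschitz function on a ball of radius $K\ge2$ in $\R^n$ can be minimized to within $1/K$, in randomized time $(nK)^C$, from evaluations with error $(nK)^{-C}$ \cite{LSV18}.

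The case $\lambda=0$ is trivial, so normalize $\|\lambda\|_\infty=1$. By duality,
\[
1/\|g_\lambda\|_Q=\min\{R_p(y):\ \<\lambda,y\>=1\}.
\]
Eliminate a coordinate $y_i$ with $|\lambda_i|=1$. By Lemma \ref{lem:cond}, the objective is $n^C$-Lipschitz, its minimizer has norm at most $n^C$, and its minimum is at least $n^{-C}$. Hence $n^C$ calls to $\NORM(n^{-C_0})$, with $L\le n^C$, give $\|g_\lambda\|_Q$ within a factor $2$. The constants $C$ and $C_0$ do not depend on $Q$.

If each call takes time $O(L^{c_0Q})$, the total time is $O(n^{C(1+c_0Q)})$. Since $n=2^{20k}$, this is
\[
O\big(2^{C_2(1/Q+c_0)m}\big),
\]
where $C_2$ depends only on $\alpha$. Taking $c_0=1/Q_0=\beta/(2C_2)$ contradicts Gap-ETH. \qed

\section{Proof of Theorem \ref{thm:even}: The tensor kernel}

Define the ReLU tensor kernel by
\[
\mathcal K(z_1,\dots,z_Q)=\int\prod_{j=1}^Q\sigma(\<w,z_j\>)\,\mu(\de w).
\]
For even $Q$ we have $s(t)=t^{Q-1}$. As in \cite{SSR18},
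\begin{equation}\label{eq:tensor}
\begin{aligned}
\|g_\lambda\|_Q^Q&=\sum_{i_1,\dots,i_Q}\lambda_{i_1}\cdots\lambda_{i_Q}\,\mathcal K(x_{i_1},\dots,x_{i_Q}),\\
\hf(x)&=\sum_{i_1,\dots,i_{Q-1}}\hl_{i_1}\cdots\hl_{i_{Q-1}}\,\mathcal K(x_{i_1},\dots,x_{i_{Q-1}},x).
\end{aligned}
\end{equation}

\medskip\noindent{\bf Step 1. Evaluating the kernel.}

We compute $\mathcal K$ to within $2^{-\ell}$ in time $C_Q(L+\ell)^{CQ}$. By homogeneity we may assume $\|z_j\|_2\le1$, at the price of adding $CQL$ to $\ell$. Multiplying by $d(d+2)\cdots(d+Q-2)$ replaces $\mu$ by $\gamma$. The Gaussian integral depends only on the Gram matrix of the $z_j$, and it is $C_Q$-Lipschitz in these vectors.

Gram--Schmidt orthogonalization gives vectors in $\R^Q$ with the same Gram matrix. Their coordinates are signed square roots of rationals, and we round them to $\ell+C_Q$ bits. We then restrict the integral to the cube $\|w\|_\infty\le\ell+C_Q$, and replace $e^{-\|w\|_2^2/2}$ by its Taylor polynomial of degree $C_Q\ell^2$. Each of these operations introduces an error at most $2^{-\ell-2}$.

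Up to the factor $(2\pi)^{-Q/2}$, what remains is the integral of a rational polynomial in $Q$ variables over a rational polytope with at most $3Q$ facets. Triangulate the polytope into at most $C_Q$ simplices, map each to the standard simplex, and integrate monomial by monomial. This is exact and takes time $C_Q\ell^{CQ}$.

\medskip\noindent{\bf Step 2. Solving the dual.}

Assume $y\ne0$. By Lemma \ref{lem:cond} and \eqref{eq:kkt}, the numbers $\|\hl\|_2$, $R_p(y)$ and $1/R_p(y)$ are at most $2^{L^C}$. Step 1 and \eqref{eq:tensor} evaluate $F$ on this ball to $\ell$ bits in time $C_Q(L+\ell)^{CQ}$. The ellipsoid method, as in Appendix \ref{app:upper}, finds $\lambda$ with $F(\hl)-F(\lambda)\le2^{-\ell}$ within the same time bound.

By \eqref{eq:convex} with $\mu$ in place of $\mu_N$, and by Lemma \ref{lem:cond},
\[
\|\lambda-\hl\|_2\le C_Q2^{L^C-\ell/Q}.
\]
Take $\ell=C_Q(L^C+\log(1/\eps))$. Then \eqref{eq:dual} and \eqref{eq:tensor} yield $R_p(y)$ and $\hf(x)$ to the required accuracy. \qed

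\end{document}
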